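\documentclass[onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\beq{\begin{equation}}
\def\eeq{\end{equation}}
\def\Tr{\operatorname{Tr}}
\def\KL{\operatorname{KL}}
\def\avg{\operatorname{avg}}
\def\E{\mathbb{E}}
\def\II{\mathcal{I}}
\def\RR{\mathcal{R}}
\def\SS{\mathcal{S}}
\def\LL{\mathcal{L}}
\def\G{\Gamma}
\def\s{\sigma}
\def\e{\varepsilon}

\begin{document}

\title{An entropic Grothendieck inequality and the worst-case accuracy of resummed mean-field inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The resummed mean-field (RMF) method of Jacquin and Ran\c{c}on estimates the entropy of the pairwise model that fits given correlations. We bound its error on arbitrary data, relative to the multi-information, which is the entropy removed by the correlations. For Ising spins with zero magnetizations, RMF never overestimates the multi-information, and a converse holds on every interaction graph $G$. If the correlations are multiplied by $(1-\e)/K(G)$, where $K(G)$ is the Grothendieck constant of the graph, their exact multi-information is at most $O(\e^{-10})$ times the RMF value of the original correlations. Over all positive semidefinite inputs, $K(G)$ cannot be lowered. For $N$ fully connected spins with zero magnetizations and pseudocount $1-\theta$, the worst-case accuracy has a transition at $\theta=(\ln N)^{-1+o(1)}$. The relative error is $O(\theta)$ for every dataset when $\theta\le c/\ln N$, while for $\theta\ge(\ln N)^{-1+\gamma}$, with $\gamma>0$ fixed, RMF can be wrong by a diverging factor. On graphs of bounded chromatic number any fixed pseudocount is enough. There RMF, optimized over the unfitted correlations, is accurate within a factor independent of $N$, for arbitrary frequencies and any fixed number of Potts states.
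\end{abstract}

\maketitle

\section{Introduction}

Pairwise maximum entropy models are a standard description of neural recordings \cite{SBSB} and protein families \cite{Weigt}. Their central object is the largest entropy $\SS$ compatible with the measured frequencies and pair correlations. Its derivatives are, up to sign, the inferred fields and couplings. The entropy $\SS_{\rm IM}$ of independent variables with the same frequencies is explicit, so the whole difficulty lies in the multi-information
\beq
\II=\SS_{\rm IM}-\SS\ .
\eeq
This is also the supremum of the log-likelihood per sample that a pairwise model can gain over the independent one. Exact inference from the moments is intractable in general \cite{Montanari,BGS}, and one needs approximations to $\II$ that remain usable when the data are strongly coupled or poorly sampled.

Let $1+\G$ be the matrix of correlation coefficients, so that $\G$ has zero diagonal. The ring diagrams of the small-correlation expansion \cite{SM} sum to
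\beq
\II^{\rm ring}(\G)=-\tfrac12\ln\det(1+\G)\ ,
\eeq
which is infinite for rank-deficient data. Jacquin and Ran\c{c}on \cite{JR} resummed the larger class of cactus diagrams. Their resummed mean-field (RMF) entropy is $\SS_{\rm IM}-\RR$, where
\beq
\RR(\G)=\tfrac12\left[\Tr D-\ln\det(1+\G+D)\right]\ ,\qquad (1+\G+D)^{-1}_{ii}=1\ ,
\label{rmf}
\eeq
and the second equation fixes the diagonal matrix $D$. They found numerically that RMF stays stable deep in the spin glass regime, and that the inferred model reproduces the correlations up to a reduction of their amplitude. This leaves open whether $\RR$ bears any quantitative relation to $\II$ for large systems and arbitrary data.

In this paper we answer that question. We make no assumption on the process that generated the data, on the number of samples, or on the largest eigenvalue of $\G$. The first three results concern Ising spins with zero magnetizations.
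\begin{enumerate}
\item One always has $\RR\le\II$, and the RMF couplings gain a log-likelihood of at least $\RR$ (Theorem~\ref{th_dom}).
\item A converse holds on every interaction graph $G$ (Theorem~\ref{th_groth}). The Grothendieck inequality says that any positive semidefinite correlations, divided by a constant $K(G)$, can be produced by spins on the edges of $G$. We show that, with an arbitrarily small further reduction, they can be produced at an entropy cost of order $\RR$.
\item For fully connected data whose correlations are multiplied by $\theta$ through a pseudocount, RMF has relative error $O(\theta)$ on every dataset if $\theta\le c/\ln N$. If $\theta\ge(\ln N)^{-1+\gamma}$ with $\gamma>0$ fixed, there are datasets on which $\II/\RR$ diverges (Theorem~\ref{th_full}).
\item For Ising or Potts variables with arbitrary frequencies and a fixed pseudocount, RMF is accurate within a factor independent of $N$ in two cases (Theorem~\ref{th_potts}). The first is that of graphs with bounded chromatic number, such as two fully observed, densely connected layers, with $\RR$ minimized over the unfitted correlations. The second is the fully connected case when the spectrum of the exact rescaled couplings is bounded below.
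\end{enumerate}

Section~\ref{sec_main} contains the first two results, and Section~\ref{sec_prev} compares them with earlier bounds. Section~\ref{sec_full} locates the transition for fully connected data. Section~\ref{sec_potts} treats Potts variables and arbitrary frequencies, and Section~\ref{sec_concl} concludes. Three auxiliary lemmas are proved in the appendices.

\section{The entropic Grothendieck inequality\label{sec_main}}

Until Section~\ref{sec_potts}, the variables are spins $\s\in\{\pm1\}^N$ with zero means, and $N\ge2$. We write $U$ for the uniform distribution and $\KL$ for the Kullback-Leibler divergence. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants that may change from line to line.

Let $G$ be a graph on the sites with at least one edge. For a symmetric matrix $Y$, define
\beq
\II_G(Y)=\min\left\{\KL(\nu\|U):\ \E_\nu\s_i=0,\quad \E_\nu\s_i\s_j=Y_{ij}\ \text{ for all edges } ij\right\}\ ,
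\eeq
with the value $+\infty$ if there is no such $\nu$. The index is dropped for the complete graph. Mixing distributions shows that $\II_G$ is convex. Since $\II_G(0)=0$, the function $t\mapsto\II_G(tY)$ is nondecreasing for $t\ge0$. We call $\G$ \emph{admissible} if it is symmetric, has zero diagonal and satisfies $1+\G\succeq0$. The correlations of any dataset are admissible.

\subsection{RMF as a lower bound}

We start from the variational form of Eq.~\eqref{rmf},
\beq
\RR(\G)=\max_J\ \tfrac12\left[\Tr J\G+\ln\det(1-J)\right]\ ,
\label{var}
\eeq
where $J$ is symmetric with zero diagonal and $1-J\succ0$. This domain is bounded. The objective is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer $J^*$. Stationarity gives $(1-J^*)^{-1}=1+\G+D$ with $D$ diagonal, and then $\Tr J^*\G=\Tr D$. This is Eq.~\eqref{rmf}, and $J^*$ is the matrix of RMF couplings. In particular $\RR$ is convex and $\RR(0)=0$. Applying $\ln x\le x-1$ to the eigenvalues of $(1-J^*)(1+\G+D')$ gives
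\beq
\RR(\G)\le\tfrac12\left[\Tr D'-\ln\det(1+\G+D')\right]
\label{dual}
\eeq
for every diagonal $D'$ with $1+\G+D'\succ0$.

For couplings $J$ with zero diagonal, set $\Phi(J)=\ln\E_U\,e^{\s^TJ\s/2}$. Their log-likelihood gain on the data is $\LL(J)=\frac12\Tr J\G-\Phi(J)$.

\begin{theorem}\label{th_dom}
For every admissible $\G$, one has $\RR(\G)\le\LL(J^*)\le\II(\G)$.
\end{theorem}

\begin{proof}
We use the standard replacement of signs by Gaussians. Since $J^*_{ii}=0$, the exponent $\s^TJ^*\s/2$ is affine in each spin. Since $\cosh x\le e^{x^2/2}$, replacing one spin by a standard Gaussian can only increase the average of the exponential. Replacing all of them gives $\Phi(J^*)\le-\frac12\ln\det(1-J^*)$, which is the first inequality. The second is the Gibbs variational principle.
\end{proof}

The converse needs a spectral lower bound on $\RR$. Let $h(x)=x^2$ for $|x|\le1$ and $h(x)=2|x|-1$ otherwise, and put $\Psi(Y)=\Tr h(Y)$. This function is convex and obeys $\Psi(tY)\le t^2\Psi(Y)$ for $t\ge1$. Hence $\Psi(Y+Y')\le2\Psi(Y)+2\Psi(Y')$.

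\begin{lemma}\label{lem_psi}
For every admissible $\G$, one has $\Psi(\G)\le22\,\RR(\G)$.
\end{lemma}

\begin{proof}
Let $s$ be the sum of $\min(x^2,|x|)$ over the eigenvalues $x$ of $\G$, so that $\Psi(\G)\le2s$. Clip the eigenvalues of $\G$ to $[-1,1]$, erase the diagonal of the resulting matrix, and divide by $4$. This gives a matrix $J$ with $\|J\|\le1/2$, $\|J\|_F^2\le s/16$ and $\Tr J\G=s/4$. As $\Tr J=0$, we have $\ln\det(1-J)\ge-\|J\|_F^2$. Equation~\eqref{var} yields $\RR\ge3s/32$.
\end{proof}

\subsection{The converse}

The Grothendieck constant $K(G)\ge1$ \cite{AMMN} is the smallest $K$ with the following property. For any unit vectors $u_1,\dots,u_N$ there are random signs $s_i$ such that
\beq
\E\,s_is_j=\langle u_i,u_j\rangle/K\quad\text{for all edges }ij\ .
\label{K}
\eeq
This is the dual form of the usual definition. A random global flip makes the signs centered. For bipartite graphs $K(G)<1.79$ \cite{Krivine}. It is $O(\ln\chi)$ for graphs of chromatic number $\chi$, and of order $\ln N$ for the complete graph \cite{NRT,CW,AMMN}.

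\begin{theorem}\label{th_groth}
For every graph $G$, every admissible $\G$ and every $\e\in(0,1)$,
\beq
\II_G\!\left(\frac{1-\e}{K(G)}\,\G\right)\le C\e^{-10}\,\RR(\G)\ .
\label{main}
\eeq
If the factor multiplying $\G$ on the left exceeds $1/K(G)$, no finite constant works for all admissible $\G$.
\end{theorem}

The last statement is immediate. By the definition of $K(G)$ the left side is then infinite for some admissible $\G$, whereas Eq.~\eqref{dual} with $D'=1$ gives $\RR\le N/2$.

\subsection{Building distributions with a small entropy cost}

A single spin with mean $m$ has divergence from the uniform law
\beq
k(m)=\sum_{l\ge1}\frac{m^{2l}}{2l(2l-1)}\ ,\qquad \frac{m^2}2\le k(m)\le\min\Big(m^2,\ \frac{m^2}2+m^4\Big)\ .
\eeq

\begin{lemma}\label{lem_basic}
Let $K=K(G)$, and let $B$, $E$, $Z$ be symmetric matrices.
\begin{enumerate}
\item[(a)] If $B\succeq0$ and all $B_{ii}\le1$, then $\II_G(B/K)\le\Tr B$.
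\item[(b)] If $\|E\|\le1/8$, then $\II_G(E)\le\II(E)\le2\|E\|_F^2$.
\item[(c)] If $Z\succeq-1$ and all $Z_{ii}\le1$, then $\II_G\big(Z/(16K)\big)\le\Psi(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $B_{ij}=\sqrt{B_{ii}B_{jj}}\,\langle u_i,u_j\rangle$ with unit vectors, and take the signs of Eq.~\eqref{K}. Given these signs, draw independent spins with means $\sqrt{B_{ii}}\,s_i$. By convexity the divergence is at most $\sum_ik(\sqrt{B_{ii}})\le\Tr B$.

(b) This is Krivine's device \cite{Krivine}. Let $E'$ be the off-diagonal part of $E$, so that $\|E'\|\le1/4$, and put $H_{ij}=\sin(\pi E'_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|H\|\le\sinh(\pi/8)<1/2$. The signs of a Gaussian vector with covariance $1+H$ have correlations $\frac2\pi\arcsin H_{ij}=E_{ij}$ for $i\ne j$. By data processing, their divergence from $U$ is at most $-\frac12\ln\det(1+H)\le\frac12\|H\|_F^2\le2\|E\|_F^2$.

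(c) Write $Z=Z_1+Z_2$, where $Z_1$ is the spectral part with eigenvalues larger than $1$. Then $\|Z_2\|\le1$, $Z_1\succeq0$ and $(Z_1)_{ii}\le2$. The matrix $Z/(16K)$ is the midpoint of $Z_1/(8K)$ and $Z_2/(8K)$. Parts (a) and (b) bound its cost by $\Tr Z_1+\|Z_2\|_F^2\le\Psi(Z)$.
\end{proof}

Taking $Z=\G$ in (c) already proves Eq.~\eqref{main} with $1/16$ in place of $1-\e$. The loss comes from the mixture, in which positive and negative correlations compete for probability. To remove it we superpose the two on the same spins. The negative correlations are supplied by the next lemma, proved in Appendix~\ref{app_walk}.

\begin{lemma}\label{lem_walk}
Let $0<\eta\le1/6$, and let $F\succeq0$ have all $F_{ii}\le\eta^3/4$. There is a centered random sign vector $\tau$ with
\beq
\E\,\tau\tau^T\preceq(1+F)^{-1}+5\eta\ ,\qquad \KL(\tau\|U)\le4\Tr F/\eta\ .
\eeq
\end{lemma}

\subsection{Proof of Theorem~\ref{th_groth}}

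Put $K=K(G)$ and $\Psi=\Psi(\G)$, and fix $0<\eta\le1/6$.

\emph{Decomposition.} Write $\G=\G_{\rm s}+\G_{\rm b}$, where $\G_{\rm s}$ is the spectral part with eigenvalues in $[-\eta,\eta]$. Then $\|\G_{\rm b}\|_*\le\Psi/\eta$ and $|(\G_{\rm b})_{ii}|\le\eta$. Let $Q=1+(1-\eta)\G_{\rm b}\succeq\eta$, and let $F$ be the positive part of $Q^{-1}-1$. It satisfies $\Tr F\le\Psi/\eta^2$. The set $W=\{i:F_{ii}\le\eta^3/4\}$ therefore misses at most $4\Psi/\eta^5$ sites.

Let $\Sigma$ be the matrix $(1+F_{WW})^{-1}$, padded with zeros outside $W$. The block inversion formula gives $Q\succeq(1+F)^{-1}\succeq\Sigma$. Thus $B=Q-\Sigma$ is positive semidefinite. Using $\Sigma_{ii}\ge1-F_{ii}$ on $W$, we find
\beq
B_{ii}\le2\eta\ \ (i\in W)\ ,\qquad B_{ii}\le1+\eta\ \ (i\notin W)\ ,\qquad \Tr B\le6\Psi/\eta^5\ .
\eeq

\emph{Superposition.} As in Lemma~\ref{lem_basic}(a), take a centered random vector $m$ with $|m_i|=\sqrt{B_{ii}}$ and $\E\,m_im_j=B_{ij}/K$ on the edges. Independently, take $\tau$ from Lemma~\ref{lem_walk} applied to $F_{WW}$. Set $\tau_i=0$ outside $W$ and $T=\E\,\tau\tau^T$. Given $m$ and $\tau$, draw independent spins with means
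\beq
\rho\,\big(m_i+\tau_i/\sqrt K\big)\in[-1,1]\ ,\qquad \rho=(1+\sqrt{2\eta})^{-1}\ .
\eeq
Their correlations on the edges are $Y_1=\rho^2(B+T)/K$.

Let $\nu_m$ be the law of the spins given $m$ alone. If $\tau$ were uniform on $W$, this law would be the product measure $P_m$ with means $\rho m_i$. Data processing gives $\KL(\nu_m\|P_m)\le\KL(\tau\|U)\le4\Psi/\eta^3$. Since $\nu_m$ and $P_m$ have the same means, $\KL(\nu_m\|U)=\KL(\nu_m\|P_m)+\KL(P_m\|U)$. Averaging over $m$, we obtain
\beq
\II_G(Y_1)\le4\Psi/\eta^3+\Tr B\le C\Psi/\eta^5\ .
\eeq

\emph{Correction.} Off the diagonal, $(1-\eta)\G=B+T+Z$ with $Z=(1-\eta)\G_{\rm s}+\Sigma-T$. We have $Z\succeq-6\eta$ by Lemma~\ref{lem_walk}, and $Z_{ii}\le\eta$ because $\Sigma_{ii}\le T_{ii}$. Let $1_W$ be the identity on $W$. Theorem~\ref{th_dom} and Lemma~\ref{lem_psi}, applied to the correlations of $\tau$, give $\Psi(T-1_W)\le22\KL(\tau\|U)$. Also $\Psi(\Sigma-1_W)\le\Tr F$. Hence $\Psi(Z)\le C\Psi/\eta^3$. Lemma~\ref{lem_basic}(c), applied to $Z/(6\eta)$, shows that $Y_2=Z/(96\eta K)$ has $\II_G(Y_2)\le C\Psi/\eta^5$.

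On the edges, a convex combination of $Y_1$ and $Y_2$ is proportional to $\G$:
\beq
\frac{Y_1+96\eta\rho^2\,Y_2}{1+96\eta\rho^2}=\frac{\rho^2(1-\eta)}{1+96\eta\rho^2}\ \frac{\G}{K}\ .
\eeq
The prefactor is at least $1-\e$ when $\eta$ is a small constant times $\e^2$. Convexity, monotonicity and Lemma~\ref{lem_psi} give Eq.~\eqref{main}. \qed

\section{Connections with previous analytical approaches\label{sec_prev}}

Earlier rigorous bounds are mostly stated for the direct problem, so we first translate Theorem~\ref{th_groth}. The Legendre transform
\beq
\Phi^{\rm RMF}(J)=\max_{\G\ {\rm admissible}}\left[\tfrac12\Tr J\G-\RR(\G)\right]
\eeq
is the value of a convex log-determinant program.

\begin{corollary}
Let $J$ be supported on the edges of $G$, let $\e\in(0,1)$, and let $A=C\e^{-10}$ be the constant in Eq.~\eqref{main}. Then
\beq
\Phi(J)\le\Phi^{\rm RMF}(J)\le\frac1A\,\Phi\!\left(\frac{A\,K(G)}{1-\e}\,J\right)\ .
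\label{direct}
\eeq
\end{corollary}

\begin{proof}
The Gibbs principle gives $\Phi(J)=\max_Y[\frac12\Tr JY-\II(Y)]$, and the same formula with $\II_G$. Use Theorem~\ref{th_dom} in the first formula. In the second, written for the rescaled couplings, insert $Y=(1-\e)\G/K(G)$ and use Eq.~\eqref{main}.
\end{proof}

RMF therefore determines the zero-field free energy at every temperature, up to a rescaling of the temperature by $O(K(G))$. Replacing $J$ by $tJ$ and letting $t\to\infty$, the constant $A$ cancels, and one recovers the Grothendieck inequality of the graph \cite{AMMN} as $\e\to0$.

The closest earlier work is that of Li and Risteski \cite{LR}, who introduced Goemans-Williamson rounding into maximum entropy problems. They obtain distributions whose correlations and entropy are correct within constant factors, and multiplicative approximations of the log-partition function. The entropy and the log-partition function both contain the term $N\ln2$, so such guarantees allow errors of order $N$. Equations~\eqref{main} and \eqref{direct} control what remains after this term is subtracted, however small it is. For the same reason one cannot use the log-determinant bound of Wainwright and Jordan \cite{WJ}, which has an extensive error already for independent spins, as discussed in Ref.~\cite{BB}.

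For bipartite graphs, Eq.~\eqref{direct} with unspecified constants is close to Lata{\l}a's two-sided moment estimates for bilinear forms in random signs \cite{Latala}. Those estimates concern absolute values, whereas on a general graph the upper and lower tails of the energy can be very different. Precise limits of the free energy are known for sparse couplings of spectral width less than one \cite{MR}. The present bounds are less precise but need neither restriction.

Theorem~\ref{th_dom} also gives a meaning to the cactus diagrams of Ref.~\cite{JR}. The ring value is not a lower bound on $\II$, since it can be infinite while $\II\le N\ln2$ for any dataset. Adding the cactus diagrams turns it into one.

\section{Fully connected data\label{sec_full}}

A pseudocount $\alpha$ replaces the empirical distribution $\mu$ by $(1-\alpha)\mu+\alpha U$. For zero magnetizations it multiplies $\G$ by $\theta=1-\alpha$. Large pseudocounts are known to help mean-field inference in practice \cite{BCLM}. We now determine how large they must be for RMF to give the right multi-information on all datasets. The optimality statement of Theorem~\ref{th_groth} does not settle this, because its extremal matrices do not come from data.

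\begin{theorem}\label{th_full}
(a) There is an absolute $c_0>0$ such that, for every admissible $\G$ and $0\le\theta\le c_0/\ln N$,
\beq
\RR(\theta\G)\le\II(\theta\G)\le(1+C\theta)\,\RR(\theta\G)\ .
\eeq
(b) For every $\gamma\in(0,1)$ there are $c_\gamma,\gamma'>0$, and datasets with zero magnetizations on arbitrarily large numbers $N$ of spins, whose correlations satisfy
\beq
\II(\theta\G)\ge c_\gamma\,\theta N\ ,\qquad \RR(\theta\G)\le\frac{\theta N}{(\ln N)^{\gamma'}}\qquad\text{for all }\ (\ln N)^{-1+\gamma}\le\theta\le1\ .
\eeq
\end{theorem}

In (a), the eigenvalues of $\theta\G$ may be as large as $N/\ln N$ in order of magnitude, so the series of ring diagrams need not converge. The statement also controls the inferred distribution. If $P$ is the exact maximum entropy distribution and $P^{\rm RMF}$ is the RMF model, then $\KL(P\|P^{\rm RMF})=\II-\LL(J^*)$. By Theorem~\ref{th_dom}, this is at most $C\theta\KL(P\|U)$.

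\subsection{Data generation below the threshold}

We prove (a), whose first inequality is Theorem~\ref{th_dom}. We may assume $\theta\G\ne0$, and we take $c_0$ small enough that $\theta\le1/10$. Let $\psi(y)=y-\ln(1+y)$, so that $\II^{\rm ring}(\G)=\frac12\Tr\psi(\G)$. For $y\ge-1/2$,
\beq
y\psi'(y)=\frac{y^2}{1+y}\le4\psi(y)\ .
\label{psi}
\eeq

\emph{Comparison with the ring entropy.} Let $D$ solve Eq.~\eqref{rmf} for $\theta\G$, and put $Y=\theta\G+D$, so that $2\RR(\theta\G)=\Tr\psi(Y)$. A positive definite matrix $X$ obeys $X_{ii}(X^{-1})_{ii}\ge1$. Hence $D\succeq0$ and $Y\succeq-\theta$. Since $\Tr(1+Y)^{-1}=N$, we have $\Tr D=\Tr[Y^2/(1+Y)]\le8\RR(\theta\G)$. Concavity of $\ln\det$ now gives
\beq
\II^{\rm ring}(\theta\G)-\RR(\theta\G)\le\tfrac12\Tr\big[\big((1+\theta\G)^{-1}-1\big)D\big]\le\theta\Tr D\le8\theta\,\RR(\theta\G)\ .
\label{ringR}
\eeq

\emph{A sequential sampler.} We use a truncated form of the conditional linear family of Qaqish \cite{Qaqish}. Put $\theta'=(1+\theta)\theta$ and write the Cholesky factorization
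\beq
1+\theta'\G=(1+L)\,\Delta\,(1+L)^T\ ,
\eeq
with $L$ strictly lower triangular and $\Delta$ diagonal. Let $r_i^2=1-\Delta_{ii}=\sum_jL_{ij}^2\Delta_{jj}$ and $r=\max_ir_i>0$. Each $\Delta_{ii}$ is at least the smallest eigenvalue of $1+\theta'\G$. Thus $r^2\le\theta'$ and $\sum_jL_{ij}^2\le r_i^2/(1-\theta')\le2r_i^2$.

Generate the spins in order. At step $i$, compute $\mu_i=\sum_{j<i}L_{ij}e_j$ and let $\bar\mu_i$ be $\mu_i$ clipped to $[-1,1]$. Draw $\s_i$ with mean $\bar\mu_i$, and set $e_i=\s_i-\bar\mu_i$. The $e_i$ are martingale differences with conditional range at most $2$. The Azuma-Hoeffding inequality gives $\mathbb P(|\mu_i|>t)\le2e^{-t^2/(4r_i^2)}$, whence
\beq
\E\,\mu_i^4\le Cr_i^4\ ,\qquad \omega:=\max_i\E\,(\mu_i^2-1)_+\le8r^2e^{-1/(4r^2)}\ .
\eeq
Moreover $\E\,\mu_i^2\le r_i^2/(1-\theta')$. The chain rule gives
\beq
\KL(\s\|U)=\sum_i\E\,k(\bar\mu_i)\le(1+C\theta)\sum_i\frac{r_i^2}2\ .
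\label{chain}
\eeq

\emph{Exact matching.} The variances $v_i=\E\,e_i^2$ satisfy $v_i=1-\sum_jL_{ij}^2v_j+\E(\mu_i^2-1)_+$. The $\Delta_{ii}$ satisfy the same equation without the last term, so $\max_i|v_i-\Delta_{ii}|\le2\omega$. Also $\s=(1+L)e-(\mu-\bar\mu)$, with $\E(\mu_i-\bar\mu_i)^2\le\omega$. The errors $E_{ij}=\E\,\s_i\s_j-\theta'\G_{ij}$, for $i\neq j$, are therefore at most $C\sqrt\omega$ in absolute value. Since $r^2\le2\theta\le2c_0/\ln N$, a small enough $c_0$ ensures
\beq
\epsilon_0:=\sum_{i<j}|E_{ij}|\le CN^2e^{-1/(8r^2)}\le Ce^{-1/(16r^2)}\le r^4/2\le\theta r^2\ .
\eeq
If $\epsilon_0>0$, the matrix $-E/\epsilon_0$ is realized by a mixture of distributions in which one pair of spins is equal or opposite and all other spins are free. Its cost is at most $\ln2$. Mixing it with the law of $\s$, with weights proportional to $\epsilon_0$ and $1$, realizes $\theta'\G/(1+\epsilon_0)$ exactly. As $\theta'/(1+\epsilon_0)\ge\theta$, Eq.~\eqref{chain} gives
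\beq
\II(\theta\G)\le(1+C\theta)\sum_i\frac{r_i^2}2\le(1+C\theta)\,\II^{\rm ring}(\theta'\G)\le(1+C\theta)(1+\theta)^4\,\II^{\rm ring}(\theta\G)\ ,
\eeq
where the last step follows from Eq.~\eqref{psi}. With Eq.~\eqref{ringR}, this proves (a). \qed

\subsection{Failure above the threshold}

We prove (b). The dataset has a majority of \emph{weak} spins that are almost pairwise independent, and a minority of \emph{strong} spins. In any distribution with the prescribed correlations, the strong spins will be shown to predict the weak ones. The mechanism is inspired by the non-rigidity of Walsh-Hadamard matrices, which have good low-rank approximations in Hamming distance and in $\ell^1$ although their spectrum is flat \cite{AW,Malykhin}.

\emph{Parameters.} Let $r$ now denote an even integer, large in terms of $\gamma$, and set
\beq
\delta=\frac{\gamma}{2400}\ ,\qquad d=\Big\lfloor\Big(\frac12-\delta\Big)r\Big\rfloor\ ,\qquad \Lambda=e^{r/50}\ ,\qquad \eta=e^{-2\delta^2r}\ .
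\eeq
For $a\in\{\pm1\}^r$ and $T\subset\{1,\dots,r\}$, write $a_T=\prod_{l\in T}a_l$. For complex $z$, define
\beq
X_z(a)=\prod_{l=1}^{r/2}\frac{1+za_{2l-1}+za_{2l}-z^2a_{2l-1}a_{2l}}2=\sum_Tz^{|T|}\hat X_T\,a_T\ .
\eeq
The function $X=X_1$ takes values $\pm1$, and every $\hat X_T^2$ equals $2^{-r}$. For $z=e^{i\varphi}$, the average modulus of each factor is $\frac12(\sqrt{1+\sin^2\varphi}+|\cos\varphi|)$. Let $\mathcal A$ be the part of the unit circle where $|\sin\varphi|\ge\sqrt3/2$. It is one third of the circle, and on it this average is below $0.92$. Hence
\beq
\avg_a|X_z(a)|\le\Lambda^{-2}\ ,\qquad \Big|\frac{1+z}2\Big|^r\le\Lambda^{-1}\qquad(z\in\mathcal A)\ .
\label{arc}
\eeq

For a real signed measure $y$ on $\{\pm1\}^r$, let $y[F]=\sum_ay(a)F(a)$. Using counting norms, put
\beq
\|y\|_\Lambda=\min_{y=y'+y''}\big(\|y'\|_1+\sqrt\Lambda\,\|y''\|_2\big)\ .
\eeq
By Lemma~\ref{lem_F} in Appendix~\ref{app_select}, there is a family $\mathcal F$ of at most $e^{C\Lambda}$ functions with values $\pm1$ such that
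\beq
\|y\|_\Lambda\le C\max_{F\in\mathcal F}|y[F]|\quad\text{for all }y\ .
\label{norming}
\eeq
We add all the monomials $a_T$ to $\mathcal F$.

\emph{The dataset.} Let $p>r$ be a prime, and let $w_{l,t}$ be independent uniform signs indexed by $l\le r$ and $t\in\mathbb F_p$. A \emph{block} is a polynomial $c$ over $\mathbb F_p$ of degree at most $d$. It selects the signs $w^c=(w_{l,c(l)})_{l\le r}$. There are $p^{d+1}$ blocks, and two distinct blocks share at most $d$ signs, as in the designs of Ref.~\cite{NW}. Call the monomial $w^c_T$ \emph{low} if $|T|\le d$. The number of distinct low monomials is $n_0\le2^rp^d$.

For $x\in[-1,1]^{n_0}$, indexed by the low monomials, and an integer $j\ge0$ with $2^j\le\Lambda$, define
\beq
g_{c,j}(x)=\min\Big\{\|y\|_\Lambda^2+2^j\|y\|_2^2:\ y[a_T]=x_{w^c_T}\ \text{ for all }|T|\le d\Big\}\ .
\label{g}
\eeq
By Lemma~\ref{lem_T}, there is a list $\mathcal T$ of at most $\Lambda^3n_0$ blocks such that
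\beq
\avg_c\,g_{c,j}(x)\le\avg_{c\in\mathcal T}\,g_{c,j}(x)+2\quad\text{for all }x,j\ .
\label{transfer}
\eeq

The set $W$ of weak spins consists of $\s_{c,s}=X(sw^c)$, for all blocks $c$ and all $s\in\{\pm1\}^r$, where the product $sw^c$ is coordinatewise. Let $\mathcal H$ be the set of distinct functions of $w$ among the low monomials and the $F(w^c)$ with $F\in\mathcal F$, $c\in\mathcal T$. The set $S$ of strong spins consists of $\ell=4|\mathcal F|+\lceil\Lambda\rceil$ copies of each function in $\mathcal H$. Finally, all spins are multiplied by one further uniform sign, so that their means vanish. The dataset lists all the outcomes.

We have $|W|=2^rp^{d+1}$ and $|S|\le e^{C\Lambda}p^d$. We can thus choose $p$ so that
\beq
|S|\le\eta^2N\ ,\qquad \ln N\le Cr\Lambda\ .
\eeq
Any $\theta$ in the range of the theorem then satisfies $\theta\ge\Lambda^{-1+\gamma/2}$.

\emph{The RMF value is small.} Split each $X(sw^c)$ into its parts of degree at most $d$ and larger than $d$. The Gram matrix of the weak spins splits accordingly as $\mathsf G_{\rm low}+\mathsf G_{\rm high}$. High monomials of distinct blocks are distinct, so $\mathsf G_{\rm high}$ is block diagonal. Within a block the weak spins are orthonormal, because all $\hat X_T^2$ are equal. Therefore $\G_{WW}$ is $\mathsf G_{\rm low}$ with its diagonal blocks erased.

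Hoeffding's bound for the binomial distribution gives $\Tr\mathsf G_{\rm low}\le\eta|W|$, and so $\|\G_{WW}\|_*\le2\eta N$. Moreover $\|\G_{SW}\|_*\le\sqrt{|S||W|}$ and $\|\G_{SS}\|_*\le2|S|$. Altogether $\|\G\|_*\le6\eta N$. We now use Eq.~\eqref{dual} with $D'=\eta$, and the inequality $-\ln(1+x+\eta)\le|x|\ln(1/\eta)$ for $x\ge-1$. This gives
\beq
\RR(\theta\G)\le\theta\,\RR(\G)\le\tfrac12\theta N\eta\,\big(1+6\ln(1/\eta)\big)\le\theta Ne^{-\delta^2r}\ .
\eeq
Since $\ln N\le e^{r/25}$, this is the claimed bound with $\gamma'=25\delta^2$.

\emph{Constraints on the strong spins.} Let $\nu$ be any distribution with correlations $\theta\G$. For the rest of the proof, $\E$ refers to $\nu$. For $H\in\mathcal H$, let $x_H\in[-1,1]$ be the average of the $\ell$ corresponding spins. Then
\beq
\E\,x_Hx_{H'}=\theta\,\avg_w(HH')+(1-\theta)\,\mathbf 1_{H=H'}/\ell\ .
\label{copies}
\eeq
For $c\in\mathcal T$, let $y$ be the signed measure with $y[a_T]=x_{w^c_T}$ for \emph{all} $T$. Parseval's identity gives $\E\|y\|_2^2\le\theta+1/\ell\le2\theta$. For $F\in\mathcal F$, its Fourier expansion is a linear relation between functions of $\mathcal H$. The first term of Eq.~\eqref{copies} therefore drops out of $\E(y[F]-x_{F(w^c)})^2$, which is at most $2/\ell$. It follows that $\E\max_F|y[F]|^2\le2+4|\mathcal F|/\ell\le3$, and Eq.~\eqref{norming} gives $\E\|y\|_\Lambda^2\le C$.

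Choose $j$ with $1/(2\theta)<2^j\le1/\theta$. We have just shown that $\E\,g_{c,j}(x)\le C$ for $c\in\mathcal T$, and Eq.~\eqref{transfer} extends this to the average over all blocks. For every block, let $y_c=y_c'+y_c''$ be a minimizer in Eq.~\eqref{g}, with its optimal decomposition. These measures are functions of the strong spins, and
\beq
\avg_c\E\|y_c\|_2^2\le C\theta\ ,\qquad \avg_c\E\|y_c'\|_1\le C\ ,\qquad \avg_c\E\|y_c''\|_2^2\le C/\Lambda\ .
\label{ybounds}
\eeq

\emph{The weak spins are predictable.} Let $m_{c,s}=\E[\s_{c,s}\,|\,\s_S]$ and $\bar m^2=\avg_{c,s}\E\,m_{c,s}^2$. Subadditivity of the conditional entropy gives
\beq
\KL(\nu\|U)\ge\sum_{c,s}\E\,k(m_{c,s})\ge|W|\,\bar m^2/2\ .
\label{klm}
\eeq
To bound $\bar m$ from below, we introduce the polynomials
\beq
P(z)=\avg_{c,s}\E\Big[m_{c,s}\sum_ay_c(a)X_z(sa)\Big]\ ,\qquad f(z)=P(z)-\theta\Big(\frac{1+z}2\Big)^r\ .
\eeq
For $|T|\le d$, the prescribed correlations between weak and strong spins give $\E\big(m_{c,s}\,y_c[a_T]\big)=\theta\hat X_Ts_T$. The coefficient of $z^n$ in $P$ is thus $\theta\binom rn2^{-r}$ for $n\le d$. Hence $f(z)/z^{d+1}$ is a polynomial.

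For any $y$, the function $s\mapsto\sum_ay(a)X_z(sa)$ has mean modulus at most $\|y\|_1\avg_a|X_z(a)|$. For $|z|\le1$ its root mean square is at most $\|y\|_2$, by Parseval's identity. With Eqs.~\eqref{arc} and \eqref{ybounds}, this gives
\beq
|P(z)|\le C_1\bar m\sqrt\theta\quad(|z|\le1)\ ,\qquad |P(z)|\le C\Lambda^{-2}+C\bar m/\sqrt\Lambda\quad(z\in\mathcal A)\ ,
\label{Pbounds}
\eeq
where $C_1\ge1$ is absolute.

Suppose that $\bar m\le\sqrt\theta\,e^{-1/\delta}/(4C_1)$. Then $|f|\le2\theta$ on the unit circle, and $|f|\le C\theta\Lambda^{-\gamma/4}=C\theta e^{-\gamma r/200}$ on $\mathcal A$. Put $u=2/(\delta r)$ and $z_0=1-u$. The Poisson kernel at $z_0$ is at least $u/2$, so $\mathcal A$ has harmonic measure at least $u/6$. Subharmonicity gives, as $r\to\infty$,
\beq
\ln\frac{|f(z_0)|}{2\theta\,z_0^{d+1}}\le\frac u6\Big(\ln C-\frac{\gamma r}{200}\Big)=-4+o(1)\ .
\eeq
On the other hand $(1-u/2)^r\to e^{-1/\delta}$, so the first bound in Eq.~\eqref{Pbounds} gives $|f(z_0)|\ge\frac\theta2(1-u/2)^r$. Since $d+1\ge(\frac12-\delta)r$, the same logarithm is at least $-\ln4-\delta ru-o(1)=-\ln4-2-o(1)$. As $\ln4<2$, this is a contradiction.

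Therefore $\bar m^2\ge\theta e^{-2/\delta}/(4C_1)^2$ for every such $\nu$, and Eq.~\eqref{klm} proves (b). \qed

\section{The case of Potts variables and arbitrary frequencies\label{sec_potts}}

Let $\mu$ be any distribution of $N$ variables with $q\ge2$ states. Add a pseudocount $\alpha\in(0,1)$, giving $\mu_\alpha=(1-\alpha)\mu+\alpha U$. Its marginals $\pi_i$ are at least $1/v$, where $v=q/\alpha$, and we write $\pi$ for their product. At each site choose an orthonormal basis $\phi_i=(\phi_{ia})_{1\le a<q}$ of the centered functions in $L^2(\pi_i)$. It satisfies $|\phi_i(x)|^2\le1/\pi_i(x)\le v$.

For $\nu$ with marginals $\pi_i$, let $\G^\nu_{ia,jb}=\E_\nu\,\phi_{ia}\phi_{jb}$ for $i\ne j$, with zero diagonal blocks. Put $\G=\G^{\mu_\alpha}$. Up to a rotation at each site, this is the rescaled correlation matrix of Ref.~\cite{JR}. Equations~\eqref{rmf}, \eqref{var}, \eqref{dual} and Lemma~\ref{lem_psi} carry over, with the same proofs, when ``diagonal'' is read as ``block diagonal''. Admissibility is defined in the same way. Set
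\beq
\II_G=\min_\nu\KL(\nu\|\pi)\ ,\qquad \RR_G=\min_{\G'}\RR(\G')\ .
\eeq
Here $\nu$ has marginals $\pi_i$, the matrix $\G'$ is admissible, and both $\G^\nu$ and $\G'$ agree with $\G$ on the edges of $G$. Thus $\RR_G$ corresponds to the RMF entropy maximized over the correlations that are not fitted. It is the value of a convex program.

\begin{theorem}\label{th_potts}
The following statements hold for every $\mu$, $q$ and $\alpha$ as above.

(a) If $G$ has chromatic number $\chi$, then $A^{-1}\RR_G\le\II_G\le A\,\RR_G$ with $A=(q\chi/\alpha)^C$.

(b) On the complete graph, let $A=(q/\alpha)^C$. Then $\RR(\G)\le A\,\II$. Moreover, every pairwise model $P\propto\pi\exp(b\cdot\phi+\frac12\phi^TJ\phi)$, where $J$ has zero diagonal blocks and $J\succeq-\lambda$, satisfies
\beq
\E_{\mu_\alpha}\ln(P/\pi)\le A\,(1+\lambda)\,\RR(\G)\ .
\eeq
In particular, $\II\le A(1+\lambda)\RR(\G)$ if the exact couplings satisfy $J\succeq-\lambda$.
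\end{theorem}

\begin{proof}
In this proof, $A$ stands for any bound of the form $(q\chi/\alpha)^C$.

\emph{Two comparisons.} Hoeffding's lemma gives $\E_{\pi_i}e^{b\cdot\phi_i}\le e^{v|b|^2/2}$. Replacing each $\phi_i/\sqrt v$ by a standard Gaussian vector, as in Theorem~\ref{th_dom}, yields $\RR(\G^\nu/v)\le\KL(\nu\|\pi)$. By Lemma~\ref{lem_psi},
\beq
\Psi(\G^\nu)\le22v^2\KL(\nu\|\pi)\ .
\label{psiKL}
\eeq
Also $\psi(y)\le2v\,h(y)$ when $1+y\ge1/(2v)$. Equation~\eqref{dual} with $D'=0$ then gives
\beq
\RR(\G')\le v\,\Psi(\G')\quad\text{for admissible }\G'\text{ with }1+\G'\succeq1/(2v)\ .
\label{Rpsi}
\eeq

\emph{The construction.} Partition the sites into $\chi$ classes, not necessarily by a proper coloring. Let $\G'$ be admissible and agree with $\G$ on the edges, and put $\Psi=\Psi(\G')$. We construct a distribution $\nu$ with marginals $\pi_i$, and a matrix $B\succeq0$ that vanishes between distinct classes, such that
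\beq
\G^\nu=\G+B\ \text{ on the edges},\qquad 1+\G^\nu\succeq\frac1{2v}\ ,\qquad \KL(\nu\|\pi)+\Tr B\le A\Psi\ .
\label{construct}
\eeq
The idea is to keep the data on a set $S$ of at most $A\Psi$ sites. The remaining correlations are produced by perturbing the pseudocount component.

Set $\kappa=\alpha/q^2$, $\beta=\alpha\kappa^2/2$ and $t=32\chi^2/\beta$. We use $k,l$ for pairs of indices such as $ia$. Let $E$ be the spectral part of $\G'$ with eigenvalues in $[-1/t,1/t]$. The spectral decomposition of the rest reads $(\G'-E)_{kl}=\langle z_k,Oz_l\rangle$, with $O$ a diagonal matrix of signs. Here $\sum_k|z_k|^2\le t\Psi$. Also $|z_k|^2\le|\G'|_{kk}\le2$, because $\G'$ has zero diagonal and its negative part has norm at most $1$.

Let $S$ be the set of sites carrying an index $k$ with $|z_k|>1/t$, and $W$ its complement. Then $|S|\le t^3\Psi$. Write $Y^\flat$ for a matrix $Y$ with its $S\times S$ block erased. Define vectors of norm at most $1$ by
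\beq
(a_k,b_k)=(z_k/2,\ 0)\ \text{ on }S\ ,\qquad (a_k,b_k)=(z_k/4,\ t\,Oz_k)\ \text{ on }W\ .
\eeq
They satisfy $\langle a_k,b_l\rangle+\langle b_k,a_l\rangle=\frac t2(\G'-E)^\flat_{kl}$. Since the bipartite Grothendieck constant is below $2$, there are centered signs $\xi_k,\zeta_l$ with $|a_k||b_l|\,\E\,\xi_k\zeta_l=\langle a_k,b_l\rangle/2$. Choose two classes $c,c'$ independently and uniformly, and put
\beq
m_k=\tfrac12\big(|a_k|\,\xi_k\,\mathbf 1_{k\in c}+|b_k|\,\zeta_k\,\mathbf 1_{k\in c'}\big)\in[-1,1]\ .
\eeq
Then $\E\,mm^T=\frac2\beta\big[(\G'-E)^\flat+B\big]$, where $B$ collects the $\xi\xi$ and $\zeta\zeta$ terms. This $B$ is positive semidefinite and vanishes between distinct classes. Both $\Tr B$ and $\E|m|^2$ are at most $t^3\Psi$.

Now define a sign vector $\tau\in\{\pm1\}^{N(q-1)}$. With probability $1/2$, draw its coordinates independently with means $m_k$. Otherwise use Lemma~\ref{lem_basic}(b) for the matrix $2E^\flat/\beta$, whose norm is at most $4/(\beta t)\le1/8$. Then $\tau$ is centered, $\KL(\tau\|U)\le A\Psi$, and $\beta\,\E\,\tau\tau^T=(\G')^\flat+B$ off the diagonal.

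Let $u_i$ be uniform for $i\in S$ and equal to $\pi_i$ for $i\in W$, and let $u$ be their product. Given $\tau$, draw the sites independently from
\beq
u_i(x)+\kappa\,\pi_i(x)\sum_a\tau_{ia}\phi_{ia}(x)\ .
\eeq
These are probability distributions, since the perturbation is at most $\kappa\sqrt q\le\alpha/q$ in absolute value. Call the resulting law $\tilde u$, and set
\beq
\nu=(1-\alpha)\,\mu_S\otimes\pi_W+\frac\alpha2\,u+\frac\alpha2\,\tilde u\ .
\eeq
With $u$ in place of $\tilde u$, this would be the marginal of $\mu_\alpha$ on $S$ times $\pi_W$. The perturbation leaves the one-site marginals unchanged and adds $\beta\,\E\,\tau\tau^T$ to the correlations. This proves the first part of Eq.~\eqref{construct}. The second follows from $\nu\ge\alpha u/2$ and $u_i\ge\pi_i/q$. For the third, $u$ and $\mu_S\otimes\pi_W$ are bounded by $v^{|S|}\pi$, and data processing gives $\KL(\tilde u\|u)\le\KL(\tau\|U)$. Hence $\KL(\nu\|\pi)\le|S|\ln v+\KL(\tau\|U)\le A\Psi$.

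\emph{Proof of (a).} Take a proper coloring, so that $B$ vanishes on the edges. With $\G'$ the minimizer in $\RR_G$, Eq.~\eqref{construct} and Lemma~\ref{lem_psi} give $\II_G\le A\RR_G$. Conversely, let $\G'$ be the correlation matrix of the minimizer in $\II_G$. Equations~\eqref{psiKL}--\eqref{construct} give $\RR_G\le\RR(\G^\nu)\le22v^3\KL(\nu\|\pi)\le A\Psi(\G')\le A\,\II_G$.

\emph{Proof of (b).} Since $\mu_\alpha\ge\alpha U$, we have $1+\G\succeq1/v$. The bound $\RR\le A\II$ then follows from Eqs.~\eqref{psiKL} and \eqref{Rpsi}. Next, use Eq.~\eqref{construct} with a single class and $\G'=\G$. It gives
\beq
\E_{\mu_\alpha}\ln\frac P\pi=\E_\nu\ln\frac P\pi-\frac12\Tr JB\le\KL(\nu\|\pi)+\frac\lambda2\Tr B\ ,
\eeq
and Lemma~\ref{lem_psi} concludes.
\end{proof}

For Ising data with zero magnetizations, part (a) also provides couplings. Regard $\RR_G$ as a convex function of the edge correlations, and let $J$ be a subgradient at $\G$. Theorem~\ref{th_dom} gives $\II_G\ge\RR_G$ everywhere, so the Gibbs principle yields $\LL(J)\ge\RR_G\ge\II_G/A$. For fixed $\alpha$ and $\chi$, a convex program therefore attains a fixed fraction of the maximum log-likelihood gain on every such dataset.

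\section{Conclusion\label{sec_concl}}

For Ising spins with zero magnetizations, the RMF entropy of Ref.~\cite{JR} is a rigorous upper bound on the exact entropy. The converse bound is governed by the Grothendieck constant of the interaction graph, a quantity usually associated with ground states. For fully connected data, again with zero magnetizations, the worst-case accuracy changes at $\theta=(\ln N)^{-1+o(1)}$. Below this scale RMF is asymptotically exact on all datasets. Above it, a small set of strongly correlated spins can force an entropy loss far larger than the spectrum of the correlations suggests. At a fixed pseudocount and a fixed number of states, Theorem~\ref{th_potts} shows that such failures cannot occur on graphs of bounded chromatic number, nor on the complete graph when the spectrum of the exact couplings is bounded below.

These results concern the entropy and the likelihood, and say nothing about individual couplings. We have not optimized the powers of $\e$, $\alpha$, $q$ and $\chi$. We do not know whether the threshold for fully connected data is exactly of order $1/\ln N$. It also remains open whether another efficiently computable functional stays accurate on the complete graph at a fixed pseudocount.

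\appendix

\section{A balancing walk with a small entropy cost\label{app_walk}}

We prove Lemma~\ref{lem_walk}. Choosing signs by a walk that preserves a Gaussian law is an idea of Liu, Sah and Sawhney \cite{LSS}, following Ref.~\cite{ALS}. Covariance bounds of a similar form are known for the Gram-Schmidt walk \cite{HSSZ}. We need an entropy bound as well, and we obtain the covariance bound from the forward and backward martingales of Lyons and Zheng \cite{LZ}.

Sites with $F_{ii}=0$ receive independent uniform signs and can be discarded. Choose vectors $v_i$ with $\langle v_i,v_j\rangle=4F_{ij}/\eta$, so that $0<|v_i|\le\eta$. Start from a standard Gaussian vector $w_0$. At step $i$, stay in place with probability $\eta$. Otherwise propose $w'=w_{i-1}\pm v_i$ with a uniform sign, and accept it with probability $\min(1,e^{(|w_{i-1}|^2-|w'|^2)/2})$. Write $w_i=w_{i-1}+\xi_iv_i$, with $\xi_i\in\{0,\pm1\}$. Let $\tau_i=\xi_i$ if $\xi_i\ne0$, and let $\tau_i$ be an independent uniform sign otherwise.

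Each step is reversible for the standard Gaussian law, so every $w_i$ has this law. Let $\mu_i=\E[\xi_i\,|\,w_{i-1}]$. Since $x\mapsto\min(1,e^x)$ is $1$-Lipschitz,
\beq
|\mu_i|\le|\langle w_{i-1},v_i\rangle|\ ,\qquad \mathbb P(\xi_i=0)\le\eta+|v_i|+|v_i|^2/2\le3\eta\ .
\eeq
The vector $\tau$ is centered by symmetry. The chain rule and the convexity of $k$ give
\beq
\KL(\tau\|U)\le\sum_i\E\,\mu_i^2\le\sum_i|v_i|^2=4\Tr F/\eta\ .
\eeq

It remains to bound $\Xi=\E\,\xi\xi^T$. Let $P_i$ be the transition operator of step $i$ on the Gaussian $L^2$ space. It is self-adjoint, with spectrum in $[-1+2\eta,1]$. Put $g_i(w)=\langle w,v_i\rangle/|v_i|^2$ and $f_i=(1+P_i)^{-1}g_i$. Then $\xi_i=g_i(w_i)-g_i(w_{i-1})=M_i-M_i'$, where
\beq
M_i=f_i(w_i)-(P_if_i)(w_{i-1})\ ,\qquad M_i'=f_i(w_{i-1})-(P_if_i)(w_i)\ .
\eeq
The $M_i$ are martingale differences. By reversibility, the $M_i'$ are martingale differences in reversed time. Both $M_i$ and $M_i'$ have variance
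\beq
\Big\langle g_i,\frac{1-P_i}{1+P_i}\,g_i\Big\rangle=\frac12\big\langle g_i,(1-P_i)g_i\big\rangle+\frac12\Big\langle g_i,\frac{(1-P_i)^2}{1+P_i}\,g_i\Big\rangle\le\frac{\E\,\xi_i^2}4+\frac{\E\,\mu_i^2}{4\eta}\le\frac{1+\eta}4\ .
\eeq
The triangle inequality in $L^2$ gives $\E(\sum_ia_i\xi_i)^2\le(1+\eta)|a|^2$ for every $a$, that is, $\Xi\preceq1+\eta$.

Moreover $\sum_i\xi_iv_i$ is a difference of two standard Gaussian vectors, so its covariance is at most $4$. Equivalently, $\Xi^{1/2}F\,\Xi^{1/2}\preceq\eta$. Adding the two bounds gives $\Xi^{1/2}(1+F)\,\Xi^{1/2}\preceq1+2\eta$, and therefore $\Xi\preceq(1+2\eta)(1+F)^{-1}\preceq(1+F)^{-1}+2\eta$. Finally $\E\,\tau\tau^T-\Xi$ is diagonal, with entries $\mathbb P(\xi_i=0)\le3\eta$. \qed

\section{Selection of the strong spins\label{app_select}}

We use the notation of the proof of Theorem~\ref{th_full}(b). The first lemma is a standard property of random sign vectors; see Ref.~\cite{LPRT} for sharper versions.

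\begin{lemma}\label{lem_F}
There is a family $\mathcal F$ of at most $e^{C\Lambda}$ functions from $\{\pm1\}^r$ to $\{\pm1\}$ that satisfies Eq.~\eqref{norming}.
\end{lemma}

\begin{proof}
Montgomery-Smith \cite{MS} proved that there is an absolute $C_2$ such that, for any $y\ne0$, any $\Lambda>0$ and independent uniform signs $F(a)$,
\beq
\mathbb P\big(y[F]\ge\|y\|_\Lambda/C_2\big)\ge e^{-C_2\Lambda}/C_2\ .
\eeq
Let $n=2^r$, which is a fixed power of $\Lambda$. The unit sphere of $\|\cdot\|_\Lambda$ has a net of mesh $1/(2C_2\sqrt n)$ with at most $(1+4C_2\sqrt n)^n$ points. Draw $e^{C\Lambda}$ independent functions $F$. By a union bound, with positive probability each point $y$ of the net has $y[F]\ge1/C_2$ for one of them. Since $|y[F]|\le\|y\|_1\le\sqrt n\,\|y\|_\Lambda$ for all $y$, the maximum over $F$ is then at least $1/(2C_2)$ on the whole sphere.
\end{proof}

\begin{lemma}\label{lem_T}
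For large $r$, there is a list $\mathcal T$ of at most $\Lambda^3n_0$ blocks that satisfies Eq.~\eqref{transfer}.
\end{lemma}

\begin{proof}
The function $\sqrt{g_{c,j}}$ is a seminorm in $x$. Choosing in Eq.~\eqref{g} the measure whose Fourier coefficients of degree above $d$ vanish shows that $g_{c,j}(x)\le2\Lambda\|x\|_\infty^2$. On $[-1,1]^{n_0}$, the function $g_{c,j}$ therefore takes values in $[0,2\Lambda]$ and is $4\Lambda$-Lipschitz for the supremum norm.

Take a net of mesh $1/(8\Lambda)$ with at most $(17\Lambda)^{n_0}$ points, and draw $\lfloor\Lambda^3n_0\rfloor$ independent uniform blocks. For a given point of the net and a given $j$, the full average exceeds the sampled one by more than $1$ with probability at most $e^{-|\mathcal T|/(2\Lambda^2)}$, by Hoeffding's inequality. There are at most $r$ values of $j$, so a union bound shows that some list avoids all these events. Passing from the net to an arbitrary $x$ costs $1/2$ on each side.
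\end{proof}

\end{document}
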